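# Two-band random matrices and the law of their trace

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a unitary invariant ensemble with two eigenvalue bands, the trace of a large random matrix typically fluctuates like the sum of a Gaussian and an independent discrete Gaussian. We ask whether this one limit law identifies the two-band phase. Assuming only that the recurrence coefficients of index close to the matrix dimension stay bounded, we find all their limits that are compatible with a given two-band law. Up to a shift and a reflection there are exactly two: the expected one, and an explicit one whose spectrum has three bands. Both occur, so the limit law of the trace does not determine the number of bands. For even weights and symmetric bands the answer depends on parity. The law belonging to odd dimensions forces two-band behavior, whereas the law belonging to even dimensions is shared with recurrence coefficients of period six.

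## I. Introduction

A unitary invariant ensemble of $N\times N$ Hermitian matrices $\mathbf H$ is specified by the joint law of its eigenvalues,

$$
\mathcal Z_N^{-1}\prod_{i<j}(\varepsilon_i-\varepsilon_j)^2\prod_{i=1}^N d\mu_N(\varepsilon_i). \tag{1}
$$

Here $\mu_N$ is a positive measure with infinite support and finite moments, for instance $e^{-NV(\varepsilon)}d\varepsilon$. If $V$ has two deep wells, the eigenvalues fill two bands. Kanzieper and Freilikher [1] found that for even potentials the smoothed density correlator then depends on the parity of $N$, unlike the correlator obtained from loop equations [2]. They located the effect in the simplest observable: the variance of $\operatorname{Tr}\mathbf H$ is the square of a recurrence coefficient, and that coefficient alternates between two values.

The passage from the ensemble to its fluctuations is now well understood. Bonnet, David and Eynard [3] explained the oscillation by the transfer of single eigenvalues between bands. Using the asymptotics of Ref. [4], Pastur [5] described the resulting non-Gaussian limit laws. For regular analytic potentials, a smooth linear statistic is asymptotically the sum of a Gaussian and an independent discrete Gaussian [6–8]. For general measures, Breuer and Duits [9] showed that the limits of the recurrence coefficients near the index $N$ determine the limit laws of all polynomial statistics.

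We know of no result in the opposite direction for these non-Gaussian laws. The observation of Ref. [1] suggests that the trace alone might identify the two-band phase. Its limit law has four parameters, just enough to encode two band widths, a gap width and a phase. Consider, however, the weights

$$
\frac{\sqrt{14\varepsilon^2-\varepsilon^4-1}}{|\varepsilon|}
\qquad\text{and}\qquad
\frac{\sqrt{(16-\varepsilon^2)(\varepsilon^2-15)(\varepsilon^2-7)}}{|\varepsilon^2-10|}, \tag{2}
$$

each supported where its radicand is positive. The first has two bands and the second has three. We shall see that they give the same limit law of $\operatorname{Tr}\mathbf H$ as $N\to\infty$ through multiples of six.

This paper solves the inverse problem for every two-band law, symmetric or not, among all ensembles that satisfy the boundedness condition (4) below. Theorem 1 shows that each such law has, up to a shift and a reflection, one two-band source, one three-band source, and no other. Theorem 2 gives the odd/even effect for even weights. No regularity of the weight is assumed. The proof continues the Laplace transform of the trace into the complex plane and classifies the ways in which two entire functions can share a doubly periodic set of zeros.

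## II. General relations

The orthonormal polynomials of $\mu_N$ satisfy

$$
\varepsilon P_{n-1}=c_nP_n+b_nP_{n-1}+c_{n-1}P_{n-2}, \tag{3}
$$

where the dependence on $N$ is suppressed. We let $N$ tend to infinity through any sequence of integers and assume throughout that

$$
\sup_{n\in\mathbb Z}\ \limsup_{N\to\infty}\ \bigl(c_{N+n}+|b_{N+n}|\bigr)<\infty . \tag{4}
$$

This holds, for example, if all $\mu_N$ are supported in one bounded interval. By Eq. (4), every subsequence has a further subsequence along which the limits

$$
x_n=\lim c_{N+n}^2,\qquad v_n=\lim b_{N+n},\qquad n\in\mathbb Z, \tag{5}
$$

exist. They define a bounded Jacobi matrix $J$ on $\ell^2(\mathbb Z)$ with $J_{nn}=v_n$ and $J_{n,n+1}=J_{n+1,n}=\sqrt{x_n}\ge0$. We call $J$ a *limit matrix*; it is a right limit in the terminology of Ref. [9]. Every bounded $J$ with all $x_n>0$ is a limit matrix: take for $\mu_N$ the spectral measure of its restriction to $n>-N$.

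We use $J$ as initial data for the Toda equations

$$
\dot x_n=x_n(v_{n+1}-v_n),\qquad \dot v_n=x_n-x_{n-1}. \tag{6}
$$

They have a unique bounded solution $J(t)$, which exists for all real $t$ and is unitarily equivalent to $J$ [10, Chap. 12]. It is real analytic, because the vector field is polynomial on $\ell^\infty$. Where $x_n>0$,

$$
(\log x_n)''=x_{n+1}+x_{n-1}-2x_n . \tag{7}
$$

Two operations preserve both Eqs. (6) and the function $x_0(t)$. One is the *shift* $v_n\mapsto v_n+\text{const}$. The other is the *reflection* $(x_n,v_n)\mapsto(x_{-n},-v_{1-n})$.

The connection with the trace is classical [11]. If $D_n(t)$ is the $n\times n$ Hankel determinant of $e^{t\varepsilon}d\mu_N$, then

$$
\langle e^{t\operatorname{Tr}\mathbf H}\rangle=D_N(t)/D_N(0),\qquad (\log D_n)''=c_n^2(t), \tag{8}
$$

and the coefficients $(c_n^2(t),b_n(t))$ of the deformed measure obey Eqs. (6). These are identities of formal power series in $t$. Hence, for $j\ge2$ and large $N$, the $j$th cumulant of $\operatorname{Tr}\mathbf H$ is a fixed polynomial in finitely many $c^2_{N+n}$ and $b_{N+n}$. It is the polynomial that expresses $x_0^{(j-2)}(0)$ through the initial data.

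**Lemma 1.** *Let $X$ be a centered random variable whose Laplace transform is finite everywhere, and let $\rho(t)=(\log\langle e^{tX}\rangle)''$. Then $\operatorname{Tr}\mathbf H-\langle\operatorname{Tr}\mathbf H\rangle\to X$ in distribution if and only if $x_0(t)\equiv\rho(t)$ for every limit matrix.*

*Proof.* By Eq. (4) every moment of the centered trace is bounded, and $X$ is determined by its moments. Convergence in distribution is therefore equivalent to convergence of all cumulants. Along a subsequence as in Eq. (5), the $j$th cumulant tends to $x_0^{(j-2)}(0)$. The $j$th cumulant of $X$ is $\rho^{(j-2)}(0)$, and both $x_0$ and $\rho$ are real analytic. ∎

**Lemma 2.** *Let $J$ be bounded with all $x_n>0$. Then*

$$
\tau_n(t)=\exp\int_0^t(t-t')\,x_n(t')\,dt'
$$

*extends to an entire function of order at most two, and*

$$
x_n(t)=x_n(0)\,e^{[v_{n+1}(0)-v_n(0)]t}\,\frac{\tau_{n+1}(t)\tau_{n-1}(t)}{\tau_n(t)^2}. \tag{9}
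$$

*Proof.* The restriction of $J$ to $-L<n\le L$ is the Jacobi matrix of a measure $\nu$ with $2L$ atoms in $[-\|J\|,\|J\|]$. Let $\tau_n^L$ be the Laplace transform of the centered trace in the $(L+n)$-point ensemble of $\nu$. For real $t$, Eq. (8) shows that $(\log\tau_n^L)''$ is a squared recurrence coefficient of $e^{t\varepsilon}d\nu$, so it is at most $\|J\|^2$. For complex $t$ this gives

$$
|\tau_n^L(t)|\le\tau_n^L(\operatorname{Re}t)\le e^{\|J\|^2|t|^2/2}.
$$

Each Taylor coefficient of $\tau_n^L$ equals that of $\tau_n$ once $L$ is large, so Montel's theorem gives the extension. Equation (9) follows by integrating Eq. (7) twice. ∎

## III. Mapping the two-band law onto Toda waves

Fix $0\le r_1<r_2<r_3$ and $t_0\in\mathbb R$. Put $A=\sqrt{r_3-r_1}$ and $B=\sqrt{r_3-r_2}$. All elliptic functions, and the complete integrals $\mathsf K,\mathsf K',\mathsf E'$, refer to the modulus $B/A$. Define

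$$
y(t)=B\operatorname{sn}A(t-t_0),\qquad \rho(t)=r_3-y^2=r_1+A^2\operatorname{dn}^2A(t-t_0). \tag{10}
$$

On the real axis $r_2\le\rho\le r_3$, and

$$
\dot y^2=(A^2-y^2)(B^2-y^2),\qquad \dot\rho^2=4(r_1-\rho)(r_2-\rho)(r_3-\rho). \tag{11}
$$

Jacobi's imaginary transformation and Legendre's relation [12] give

$$
\operatorname{dn}^2u=1-\frac{\mathsf E'}{\mathsf K'}+\frac{d^2}{du^2}\log\sum_{j\in\mathbb Z+1/2}e^{-\pi\mathsf Kj^2/\mathsf K'+\pi ju/\mathsf K'} .
$$

Therefore $\rho=(\log\langle e^{tX}\rangle)''$ for

$$
X=\sigma\mathcal G+\frac{\pi A}{\mathsf K'}\,(j-\langle j\rangle),\qquad \sigma^2=r_1+A^2\Bigl(1-\frac{\mathsf E'}{\mathsf K'}\Bigr). \tag{12}
$$

Here $\mathcal G$ is standard normal, and $j\in\mathbb Z+\frac12$ is independent of it, with probabilities proportional to

$$
\exp\Bigl[-\frac{\pi\mathsf K}{\mathsf K'}\Bigl(j+\frac{At_0}{2\mathsf K}\Bigr)^2\Bigr].
$$

We call the law of $X$ a *two-band law*. By Lemma 1, our task is to find all bounded solutions of Eqs. (6) with $x_0=\rho$.

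The function $\rho$ is elliptic, with periods $T=2\mathsf K/A$ and $ihT$, where $h=\mathsf K'/\mathsf K$. With $t_*=t_0+ihT/2$,

$$
\rho(t)=r_3-\frac{A^2}{\operatorname{sn}^2A(t-t_*)} . \tag{13}
$$

Modulo periods it has one pole, with principal part $-(t-t_*)^{-2}$. Its zeros are $t_*\pm\delta$, where $\operatorname{sn}^2A\delta=A^2/r_3$ and $0<\delta\le T/2$. They merge into a double zero, with $\delta=T/2$, exactly when $r_1=0$. By Eq. (11), $\dot\rho(t_*\pm\delta)=\pm\gamma$ with $\gamma=2\sqrt{r_1r_2r_3}$.

### A. Two-band solution

We have

$$
\rho(t-\delta)+\rho(t+\delta)-2\rho(t)=(\log\rho)'',\qquad
\rho(t-\delta)-\rho(t+\delta)=(\gamma/\rho)' . \tag{14}
$$

Indeed, in each identity both sides are elliptic, have the same principal parts, and have mean zero on the real axis.

Put $\phi_\pm=(\gamma\pm\dot\rho)/(2\rho)$. By Eq. (14), $\dot\phi_+(t)=\rho(t-\delta)-\rho(t)$. Moreover $\phi_-(t)=\phi_+(t+\delta)$, since the two sides have the same derivative and the same mean. It follows that

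$$
x_n(t)=\rho(t-n\delta),\qquad v_{n+1}(t)=\phi_+(t-n\delta) \tag{15}
$$

solves Eqs. (6). This is Toda's cnoidal wave [13]. We denote its Jacobi matrix at $t=0$ by $J^{\rm II}$.

By Appendix A, the spectrum of $J^{\rm II}$ consists of two bands. Their widths are $2(\sqrt{r_2}\mp\sqrt{r_1})$, and the gap has width $2(\sqrt{r_3}-\sqrt{r_2})$. Up to shift and reflection, every pair of disjoint intervals is obtained. These are the familiar finite-gap matrices [10] that arise from two-band ensembles [4,5], which explains our name for the law (12).

### B. Three-band solution

A second solution comes from the factorization $\rho=(\sqrt{r_3}+y)(\sqrt{r_3}-y)$. For a constant $w$ and $g=1+wy$, Eq. (11) gives

$$
g^2\bigl[(\log g)''+\rho\bigr]=(r_3-A^2B^2w^2)+(r_1+r_2)wy+(r_3w^2-1)y^2 . \tag{16}
$$

The right side equals $(r_3-A^2B^2w^2)(1+w'y)(1+w''y)$, where $w',w''$ are the roots of $\Phi(w,\cdot)$ and

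$$
\Phi(w,w')=r_3(w^2+w'^2)-(r_1+r_2)ww'-A^2B^2w^2w'^2-1 . \tag{17}
$$

Since $\Phi$ is symmetric, we can start from $w_0=0$, $w_{\pm1}=\pm r_3^{-1/2}$ and require that $w_{n-1}$ and $w_{n+1}$ be the two roots of $\Phi(w_n,\cdot)$. This recursion is a McMillan map [14].

It is well defined, and all $w_n$ are real with $|w_n|<w_*=(AB)^{-1/2}$. To see this, note that $AB<r_3$ and

$$
0<r_1+r_2=2r_3-A^2-B^2<2(r_3-AB).
$$

Hence, for every real $w$,

$$
\Phi(w,\pm w_*)=(r_3-AB)(w^2+w_*^2)\mp(r_1+r_2)ww_*>0 .
$$

If $|w_n|<w_*$, the quadratic $\Phi(w_n,\cdot)$ has leading coefficient greater than $r_3-AB$ and is positive at $\pm w_*$. So if one root lies in $(-w_*,w_*)$, the other does too, and the claim follows by induction.

Put $g_n=1+w_ny$ and

$$
x_n=(r_3-A^2B^2w_n^2)\,\frac{g_{n+1}g_{n-1}}{g_n^2},\qquad v_n=\frac{d}{dt}\log\frac{g_n}{g_{n-1}} . \tag{18}
$$

Because $|w_ny|<\sqrt{B/A}<1$, these functions are uniformly bounded and $x_n>0$. The first of Eqs. (6) is immediate. The second follows from Eq. (16), which says that $x_n=\rho+(\log g_n)''$. Finally $g_0=1$, so $x_0=\rho$.

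We denote this Jacobi matrix at $t=0$ by $J^{\rm III}$. By Appendix A its spectrum consists of the three bands

$$
\varepsilon^2\le4r_3-(A+B)^2\qquad\text{and}\qquad 4r_3-(A-B)^2\le\varepsilon^2\le4r_3 . \tag{19}
$$

Reductions of genus-two solutions to elliptic functions are classical [15]. The point here is that one bond of this solution moves exactly as in the cnoidal wave.

## IV. Reconstruction of the limit matrix

Let $J$ be any bounded Jacobi matrix with $x_0(t)\equiv\rho(t)$.

First, all $x_n$ are positive. If $x_n(0)=0$, then $x_n(t)\equiv0$, and by Eqs. (6) the function $\rho=x_0-x_n$ is the derivative of a bounded function. This is impossible, because $\rho\ge r_2>0$. Thus Lemma 2 applies.

We use the variable $z=(t-t_*)/T$ and write

$$
\alpha=\delta/T\in(0,\tfrac12],\qquad \Lambda=\mathbb Z+ih\mathbb Z,\qquad Z=(\Lambda+\alpha)\cup(\Lambda-\alpha).
$$

Real $t$ corresponds to the line $\mathcal L=\{\operatorname{Im}z=-h/2\}$.

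Since $(\log\tau_0)''=\rho$, the function $\tau_0$ has simple zeros on $\Lambda$ and no others. By Eq. (9) with $n=0$, the product $\tau_1\tau_{-1}$ has exactly the zeros of $\rho$. These lie on $Z$, and they are simple if $\alpha<\frac12$ and double if $\alpha=\frac12$. What is unknown is how they are divided between $\tau_1$ and $\tau_{-1}$, an ambiguity of the kind met in phase retrieval [16]. We record the division by the *charges*

$$
s(\zeta)=\operatorname{ord}_\zeta\tau_1-\operatorname{ord}_\zeta\tau_{-1},\qquad \zeta\in Z .
$$

For any bounded real function $s$ on $Z$, let

$$
W_s(z)=\sum_{\zeta\in Z}s(\zeta)\Bigl[\frac1{(z-\zeta)^2}-\frac1{\zeta^2}\Bigr]. \tag{20}
$$

Equation (9) with $n=\pm1$ shows that $x_1$ and $x_{-1}$ vanish on $\Lambda$. These conditions are of the same type as the Bethe equations for zeros of elliptic tau functions [17], although no periodicity of $\tau_{\pm1}$ is known at this stage. Hadamard's factorization of $\tau_{\pm1}$ now gives

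$$
T^2(x_{-1}-x_1)=W_s(z). \tag{21}
$$

There is no additive constant, because both sides vanish at $z=0$. The charges therefore have four properties.

(a) $W_s$ vanishes on $\Lambda$. We call such an $s$ *balanced*.

(b) The values of $s$ lie in $\{\pm1\}$ if $\alpha<\frac12$, and in $\{0,\pm2\}$ if $\alpha=\frac12$.

(c) $s$ is symmetric about $\mathcal L$, because $\tau_{\pm1}$ are real for real $t$.

(d) $W_s$ has a bounded primitive on $\mathcal L$, because $x_1-x_{-1}=\dot v_0+\dot v_1$.

The following result is proved in Sec. V.

**Proposition.** *Let $s$ satisfy (a)–(d), and write $\lambda=n+imh\in\Lambda$. If $\alpha<\frac12$, then $s(\lambda+\alpha)=-s(\lambda-\alpha)$ is one of the four functions $\pm1$, $\pm(-1)^n$. If $\alpha=\frac12$, then $s(\lambda+\frac12)$ is one of the three functions $0$, $\pm2(-1)^n$.*

The charges determine $x_{-1}-x_1$ by Eq. (21), while $\rho$ determines $x_{-1}+x_1$ by Eq. (7). Equation (7) then gives every $x_n(t)$ recursively, and Eqs. (6) give every difference $v_{n+1}-v_n$. So, up to a shift, there are at most four matrices $J$ if $r_1>0$, and at most three if $r_1=0$.

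Section III supplies that many. The matrices $J^{\rm II}$ and $J^{\rm III}$ have different numbers of bands. The function $v_0(t)+v_1(t)$ changes sign under reflection and changes by a constant under a shift. For $J^{\rm III}$ it equals $2\sqrt{r_3}\,\dot y/\rho$, which is not constant. For $J^{\rm II}$ it equals $\gamma/\rho$, which is not constant when $r_1>0$. Together with Lemma 1, this proves our main result.

**Theorem 1.** *Let $X$ have the two-band law (12), and let $\rho$ be given by Eq. (10).*

*(i) A bounded Jacobi matrix satisfies $x_0(t)\equiv\rho(t)$ if and only if it is $J^{\rm II}$ or $J^{\rm III}$, up to a shift and a reflection.*

*(ii) For ensembles (1) satisfying Eq. (4), $\operatorname{Tr}\mathbf H-\langle\operatorname{Tr}\mathbf H\rangle$ converges to $X$ in distribution if and only if every limit matrix is of this form. Each such matrix occurs for some sequence of ensembles.*

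## V. Rigidity of the charges

We now prove the Proposition.

### A. Periodicity

The terms in Eq. (20) are $O(|\zeta|^{-3})$. For $\lambda\in\Lambda$,

$$
W_{s(\cdot+\lambda)}(z)=W_s(z+\lambda)-W_s(\lambda). \tag{22}
$$

Hence the balanced functions form a linear space that is invariant under $\Lambda$ and closed under bounded pointwise limits. For balanced $s$, Eq. (22) also shows that $W_s$ is bounded on every set at positive distance from the support of $s$.

We claim that there is a radius $R_0$ with the following property: a balanced function with values in $\{0,\pm2,\pm4\}$ that vanishes on a disc of radius $R_0$ vanishes identically.

Suppose not. Take nonzero examples that vanish on larger and larger open discs, and enlarge each disc until its boundary meets the support. Translate that boundary point to $\alpha$ or $-\alpha$, and pass to a subsequence. The limit is a nonzero balanced $s$ that vanishes on an open half-plane. On a slightly smaller half-plane, $W_s$ is analytic and bounded, and it vanishes at every lattice point. These zeros violate the Blaschke condition. Thus $W_s\equiv0$, so $s=0$, a contradiction.

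Applied to differences, the claim shows that a function satisfying (a) and (b) is determined by its values in one fixed disc. There are therefore finitely many such functions. Translations by $\Lambda$ permute them, so our $s$ is periodic under $L\Lambda$ for some positive integer $L$.

### B. Neutrality

If $\alpha<\frac12$, put $s^\pm(n,m)=s(n\pm\alpha+imh)$. If $\alpha=\frac12$, define $s^+$ in the same way and put $s^-=0$. By periodicity we have finite expansions

$$
s^\pm(n,m)=\sum_{k,l}\hat s^\pm(k,l)\,e^{i(kn+lm)},
$$

where $k$ and $l$ are multiples of $2\pi/L$ modulo $2\pi$.

Let $\kappa_\pm(n,m)=(n\pm\alpha+imh)^{-2}$. If $\nabla$ is the first difference in $n$ or in $m$, then $\nabla\kappa_\pm$ is absolutely summable, and (a) says that

$$
\nabla\kappa_-*s^++\nabla\kappa_+*s^-=0 .
$$

The charges are real, so we may replace the kernels by their real parts. Since $\kappa_-(n,m)=\kappa_+(-n,-m)$, we obtain

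$$
\overline S\,\hat s^++S\,\hat s^-=0\qquad\text{for }(k,l)\ne(0,0), \tag{23}
$$

where $S$ is the Fourier series of $\operatorname{Re}\kappa_+$, summed first over $m$. Appendix B shows that

$$
S=U_0+e^{ik}U_1,\qquad U_0\ge U_1>0, \tag{24}
$$

with $U_0=U_1$ exactly when $\alpha=\frac12$.

For $k=0$ we have $S>0$. Equation (23) then says that the mean of $s^++s^-$ along a row is a number $\bar q$ independent of the row. We show that $\bar q=0$.

Let $\bar s$ be the average of $L$ consecutive horizontal translates of $s$. It is balanced and has period $1$. By (d), $W_{\bar s}$ has mean zero on $\mathcal L$. We have

$$
W_{\bar s}(z)=\sum_{\zeta\in Z/\mathbb Z}\bar s(\zeta)\,\frac{\pi^2}{\sin^2\pi(z-\zeta)} ,
$$

because the difference of the two sides is entire and bounded, and each term on the right has mean zero on $\mathcal L$. Taking the real part at $z=0$ gives

$$
\bar q\,\sum_{m\in\mathbb Z}\operatorname{Re}\frac{\pi^2}{\sin^2\pi(\alpha+imh)}=0 . \tag{25}
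$$

The sum is positive by Appendix B. Hence $\bar q=0$, and Eq. (23) holds at $(0,0)$ as well.

### C. Horizontal structure

Suppose first that $\alpha<\frac12$. Then $S\neq0$, so we can write $\hat s^+=S\varphi$ and $\hat s^-=-\overline S\varphi$. By (b),

$$
\bigl[s^-(n,m)+s^+(n,m)\bigr]\bigl[s^-(n,m)+s^+(n-1,m)\bigr]\ge0, \tag{26}
$$

since each bracket is either $0$ or $2s^-(n,m)$. By Eq. (24), the Fourier coefficients of the two brackets are

$$
2iU_1\sin k\;\varphi\qquad\text{and}\qquad (U_0-U_1)(e^{-ik}-1)\,\varphi .
$$

Averaging Eq. (26) over a period and using Parseval's identity, we find

$$
-2\sum_{k,l}U_1(U_0-U_1)\sin^2k\;|\varphi(k,l)|^2\ \ge\ 0 . \tag{27}
$$

Thus $\varphi$ vanishes unless $k=0$ or $k=\pi$. At those frequencies $S$ is real, so $s^-=-s^+$. We put $\eta=s^+$.

If $\alpha=\frac12$, then $S=U_0(1+e^{ik})$, and Eq. (23) leaves only $k=\pi$. Thus $s^+$ alternates in $n$, and we put $\eta=s^+/2$.

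In both cases $s$ is a sum of dipoles, with charge $\eta(n,m)$ at $\lambda+\alpha$ and charge $-\eta(n,m)$ at $\lambda-\alpha$.

### D. Vertical structure

The kernel $\kappa_--\kappa_+$ is absolutely summable, and (a) says that $(\kappa_--\kappa_+)*\eta$ is constant. Let $M(k,l)$ be the Fourier series of this kernel. Appendix C shows that $M(k,l)\ne0$ when $\sin l\ne0$, for each value of $k$ that remains. Hence $\hat\eta$ is supported on $l\in\{0,\pi\}$, and $\eta$ has period two in $m$.

By (c), the rows $m=0$ and $m=-1$ coincide. So $\eta$ does not depend on $m$. It has period two in $n$, and it alternates if $\alpha=\frac12$. Property (b) now leaves exactly the functions listed in the Proposition. ∎

## VI. Even weights and the odd/even effect

Let the measures $\mu_N$ be even, so that $b_n=0$ and $\langle\operatorname{Tr}\mathbf H\rangle=0$. Symmetric bands $\mathcal D^-\le|\varepsilon|\le\mathcal D^+$, with $0<\mathcal D^-<\mathcal D^+$, correspond to

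$$
r_1=0,\qquad A=\sqrt{r_3}=\tfrac12(\mathcal D^++\mathcal D^-),\qquad B=\sqrt{\mathcal D^+\mathcal D^-}.
$$

The period-two coefficients of Ref. [1] are $c_N\simeq\frac12[\mathcal D^+-(-1)^N\mathcal D^-]$. Their limit matrix is $J^{\rm II}$, with $t_0=0$ for odd $N$ and $t_0=-\mathsf K/A$ for even $N$. Denote the corresponding variables (12) by $X_{\rm odd}$ and $X_{\rm even}$.

For $r_1=0$, Eq. (17) shows that $Aw_n$ runs periodically through $0,1,1,0,-1,-1$.

In the odd case $y(0)=0$, and Eq. (18) gives $v_n=AB(w_n-w_{n-1})$. This is not constant, so no shift or reflection of $J^{\rm III}$ is a limit matrix of even measures.

In the even case $y(0)=B$ and $\dot y(0)=0$. Then all $v_n$ vanish, and $x_n$ has period six:

$$
(x_0,\dots,x_5)=\bigl(A^2-B^2,\ A(A-B),\ A(A-B),\ A^2-B^2,\ A(A+B),\ A(A+B)\bigr). \tag{28}
$$

Theorem 1 therefore takes the following form, in which no assumption is made on the parity of $N$ itself.

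**Theorem 2.** *Let the measures $\mu_N$ be even and satisfy Eq. (4).*

*(i) $\operatorname{Tr}\mathbf H\to X_{\rm odd}$ in distribution if and only if $c_{N+n}\to\frac12[\mathcal D^++(-1)^n\mathcal D^-]$ for every $n$.*

*(ii) $\operatorname{Tr}\mathbf H\to X_{\rm even}$ in distribution if and only if every limit point of $(c^2_{N+n})_{n\in\mathbb Z}$ is one of three sequences: $\frac14[\mathcal D^+-(-1)^n\mathcal D^-]^2$, the sequence (28), or its reversal $n\mapsto-n$.*

Joint cumulants of order at least two of polynomial statistics depend only on finitely many coefficients near the index $N$ [9]. In case (i), the law of the trace thus forces all of them to have the two-band limits belonging to odd $N$.

In case (ii) it does not. For a polynomial $f$, the variance of $\operatorname{Tr}f(\mathbf H)$ tends to $\sum_{i\le0<j}f(J)_{ij}^2$. In particular,

$$
\operatorname{Var}\operatorname{Tr}\mathbf H^3\to x_0\bigl[(x_{-1}+x_0+x_1)^2+x_{-2}x_{-1}+x_{-1}x_1+x_1x_2\bigr]. \tag{29}
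$$

The value for the sequence (28) exceeds the two-band value by $3A^2B^2(A^2-B^2)$.

The weights (2) illustrate the case $A=2$, $B=1$. By Appendix A, their coefficients $c_1^2,c_2^2,\dots$ repeat the patterns

$$
4,3\qquad\text{and}\qquad 2,2,3,6,6,3 .
$$

Along multiples of six, both traces converge to $X_{\rm even}$, while the limits in Eq. (29) are $483$ and $519$.

## VII. Concluding remarks

Under the boundedness condition (4), a two-band law of the trace leaves only two possibilities for the limit matrix, apart from shift and reflection. In the language of the Toda lattice, the law of the trace records the motion of one bond. The solution (15) is a traveling wave of period $T$ in time. The solution (18) is a standing wave of period $2T$, observed at a node, where its motion has period $T$ and coincides with that of the traveling wave.

An even measure corresponds to an instant at which the whole lattice is at rest. For symmetric bands, the traveling wave is at rest at both the maxima and the minima of $\rho$. The standing wave is at rest only at the minima. The maxima belong to odd $N$ and the minima to even $N$, and this is how the parity effect of Ref. [1] reappears in the inverse problem.

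Our proof uses the fact that the zeros of $\tau_0$ form a lattice. It does not cover the general trace laws of ensembles with three or more bands.

## Appendix A: Calculation of the spectra

We use the standard polynomial description of finite-gap matrices [10]. Let $G=(\varepsilon-J(t))^{-1}$ and $\Gamma=1+2\sqrt{x_0}\,G_{01}$. Let $m_+$ and $m_-$ be the corner entries of the resolvents of the restrictions of $J(t)$ to $n\ge1$ and $n\le0$. Block inversion gives

$$
(G_{00},G_{11},\Gamma)=\frac{(m_-,\ m_+,\ 1+x_0m_+m_-)}{1-x_0m_+m_-},
$$

and hence

$$
\Gamma^2-4x_0G_{00}G_{11}=1,\qquad m_+=\frac{\Gamma-1}{2x_0G_{00}} . \tag{A1}
$$

Equations (6) have the Lax form $\dot J=[\mathcal B,J]$, where $\mathcal B$ is half the upper part of $J$ minus half its lower part. Thus $\dot G=[\mathcal B,G]$. Together with $(\varepsilon-J)G=1$, this yields

$$
\dot G_{11}=(\varepsilon-v_1)G_{11}-\Gamma,\qquad \dot G_{00}=\Gamma-(\varepsilon-v_0)G_{00}. \tag{A2}
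$$

Given that $G_{00},G_{11}\sim1/\varepsilon$ and $\Gamma\to1$, Eqs. (A2) and the first of Eqs. (A1) determine the three expansions in $1/\varepsilon$ recursively.

Suppose now that monic polynomials $F_0,F_1,Y$ in $\varepsilon$, with $\deg F_0=\deg F_1=\deg Y-1$, satisfy

$$
\dot F_1=(\varepsilon-v_1)F_1-Y,\qquad \dot F_0=Y-(\varepsilon-v_0)F_0,\qquad \dot Y=2x_0(F_1-F_0). \tag{A3}
$$

Then $R=Y^2-4x_0F_0F_1$ is independent of $t$. By the uniqueness just noted,

$$
(G_{00},G_{11},\Gamma)=\frac{(F_0,F_1,Y)}{\sqrt R},\qquad m_+=\frac{Y-\sqrt R}{2x_0F_0}. \tag{A4}
$$

The sites $0$ and $1$ are jointly cyclic for $J$. So if the zeros of $R$ are real and simple, Stieltjes inversion of $G_{00}+G_{11}$ shows that the spectrum is $\{R\le0\}$.

*Two bands.* For the solution (15), $v_0=\phi_-$ and $v_1=\phi_+$. Put $e_1=r_1+r_2+r_3$ and $e_2=r_1r_2+r_1r_3+r_2r_3$. Equation (11) gives $\pm\dot\phi_\pm+\phi_\pm^2=e_1-2\rho$. Hence Eqs. (A3) hold for

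$$
F_0=\varepsilon+\phi_-,\qquad F_1=\varepsilon+\phi_+,\qquad Y=\varepsilon^2+2\rho-e_1 .
$$

One finds $R=(\varepsilon^2-e_1)^2-4\gamma\varepsilon-4e_2$. Its zeros are $\pm\sqrt{r_1}\pm\sqrt{r_2}\pm\sqrt{r_3}$ with an even number of minus signs.

*Three bands.* For the solution (18), $v_0=\dot y/(\sqrt{r_3}-y)$ and $v_1=\dot y/(\sqrt{r_3}+y)$. Put $Q=\varepsilon^2+2\rho+A^2+B^2-6r_3$ and

$$
F_0=Q+\frac{\varepsilon\dot y-\ddot y}{\sqrt{r_3}-y},\qquad
F_1=Q+\frac{\varepsilon\dot y+\ddot y}{\sqrt{r_3}+y},\qquad
Y=\varepsilon Q+4\sqrt{r_3}\,\dot y .
$$

Equations (A3) reduce to $y'''=(6y^2-A^2-B^2)\dot y$, which follows from Eq. (11). Evaluating $R$ at $t=t_0$, where $y=\ddot y=0$ and $\dot y=AB$, we get

$$
R=(\varepsilon^2-4r_3)\,\bigl[\varepsilon^2-4r_3+(A-B)^2\bigr]\bigl[\varepsilon^2-4r_3+(A+B)^2\bigr].
$$

Since $0<B<A\le\sqrt{r_3}$, the zeros are real and simple. This proves Eq. (19).

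*The example.* For $(r_1,r_2,r_3)=(0,3,4)$ and $y(0)=B=1$, the two functions $m_+$ are

$$
\frac{\varepsilon^2-1-\sqrt{\varepsilon^4-14\varepsilon^2+1}}{6\varepsilon},\qquad
\frac{\varepsilon(\varepsilon^2-13)-\sqrt{(\varepsilon^2-16)(\varepsilon^2-15)(\varepsilon^2-7)}}{6(\varepsilon^2-10)} .
$$

In each case the numerator vanishes at the zeros of the denominator, so there are no point masses. The densities are proportional to the weights (2).

## Appendix B: Calculation of the function $S(k,l)$

For real $u\ne0$ and real $u'$,

$$
\operatorname{Re}(u+iu')^{-2}=\tfrac12\int_{\mathbb R}|p|\,e^{-|pu|}e^{ipu'}dp .
$$

Poisson summation gives

$$
\sum_me^{-ilm}\operatorname{Re}\kappa_+(n,m)=\frac\pi h\sum_p|p|\,e^{-|p||n+\alpha|},
$$

where $p$ runs over the nonzero elements of $(l+2\pi\mathbb Z)/h$. For $p>0$, summing two geometric series gives

$$
\sum_ne^{-ikn}e^{-p|n+\alpha|}=\frac{\sinh p(1-\alpha)+e^{ik}\sinh p\alpha}{\cosh p-\cos k}.
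$$

Therefore $S=U_0+e^{ik}U_1$, with

$$
U_0=\frac\pi h\sum_p\frac{p\sinh p(1-\alpha)}{\cosh p-\cos k},\qquad
U_1=\frac\pi h\sum_p\frac{p\sinh p\alpha}{\cosh p-\cos k}. \tag{B1}
$$

All terms are positive, and comparing them one by one gives Eq. (24).

Now take $k=0$ and $l\ne0$. After a first difference in $m$, which multiplies it by $1-e^{-il}$, the double series converges absolutely. We may then sum over $n$ first, and obtain

$$
\sum_me^{-ilm}\operatorname{Re}\frac{\pi^2}{\sin^2\pi(\alpha+imh)}=S(0,l).
$$

The left side is continuous at $l=0$. As $l\to0$, the right side is bounded below by the terms of Eq. (B1) with $p=(l+2\pi)/h$, which have a positive limit. Hence the sum in Eq. (25) is positive.

## Appendix C: Zeros of the function $M(k,l)$

Let $k\in\{0,\pi\}$, and let $q$ run over the positive elements of $k+2\pi\mathbb Z$. For $\operatorname{Im}z>0$,

$$
\sum_ne^{-ikn}(n+z)^{-2}=-2\pi\sum_q q\,e^{iqz}.
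$$

For $m>0$ it follows that

$$
\sum_ne^{-ikn}(\kappa_--\kappa_+)(n,m)=4\pi i\sum_q q\sin(q\alpha)\,e^{-qmh}.
$$

The left side is odd in $m$. Summation over $m$ gives

$$
M(k,l)=4\pi\sin l\,\sum_q\frac{q\sin q\alpha}{\cosh qh-\cos l}. \tag{C1}
$$

For $\sin l\ne0$ we have the product formula

$$
\frac{1-\cos l}{\cosh qh-\cos l}=\prod_{j\in\mathbb Z}\Bigl[1+\frac{q^2h^2}{(l+2\pi j)^2}\Bigr]^{-1}=\bigl\langle e^{-\vartheta q^2}\bigr\rangle .
$$

Here $\vartheta$ is a convergent sum of independent exponential variables with means $h^2/(l+2\pi j)^2$. It therefore suffices to show that, for each $\vartheta>0$,

$$
\sum_q q\sin(q\alpha)\,e^{-\vartheta q^2}=-\frac{d}{d\alpha}\sum_qe^{-\vartheta q^2}\cos q\alpha>0 . \tag{C2}
$$

Put $\omega=e^{-4\pi^2\vartheta}$. By Jacobi's product formulas [12], the last sum in Eq. (C2) is, up to an additive constant and a positive factor,

$$
\prod_{j\ge1}\bigl(1+2\omega^{2j-1}\cos2\pi\alpha+\omega^{4j-2}\bigr)\qquad\text{for }k=0,
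$$

$$
\cos\pi\alpha\,\prod_{j\ge1}\bigl(1+2\omega^{2j}\cos2\pi\alpha+\omega^{4j}\bigr)\qquad\text{for }k=\pi .
$$

On $0<\alpha<\frac12$ every factor is positive and has a negative derivative. The second product also has a negative derivative at $\alpha=\frac12$. Thus Eq. (C2) holds for $k=0$ with $\alpha<\frac12$, and for $k=\pi$ with $\alpha\le\frac12$. These are the cases needed in Sec. V D.
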